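# METRIC ENTROPY AND THE CONVERGENCE OF APPROXIMATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast ε-optimal solutions of e-convergent problems can be made to converge when each is chosen, by a common randomized rule, from its own problem alone. For lower semicontinuous, possibly nonconvex functions on a compact convex subset of any normed space, we give upper and lower estimates in terms of the metric entropy of that set. They agree up to numerical factors in distance and in probability.

## INTRODUCTION

The role of e-convergence (epi- or Γ-convergence) in optimization rests on what it says about solutions. Let $f_\nu$ e-converge to $f$ on $R^n$, with infima $m_\nu$ and $m$. Suppose that $m$ is finite and that $A=\operatorname{argmin}f$ is nonempty. In 1980, Attouch and Wets [1] proved that $m_\nu\to m$ if and only if

$$(1.1)\qquad A=\bigcap_{\varepsilon>0}\operatorname{Li}\ \varepsilon\text{-}A_\nu ,$$

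where $\varepsilon\text{-}A_\nu$ is the set of ε-optimal solutions of $f_\nu$ and Li is the lower limit of sets. For later versions see [2], [3, Theorem 7.31], [4].

The quantitative theory has followed three lines. Minimizers converge at a known rate under growth conditions [5], [6]. For convex functions, the set of ε-optimal solutions is Lipschitz with respect to epigraphical distances [7]. Without either assumption, an ε-optimal solution of one problem is close to a solution, with a larger tolerance, of a nearby problem [8, Proposition 2.2].

In (1.1), as in the last estimate, the approximating points are chosen with the target already in hand. A procedure that is given only $f_\nu$ cannot do this. Our aim is to find the best rate at which such a procedure can converge.

Section 2 realizes (1.1) by one randomized rule, for lower semicontinuous functions on $R^n$ or on a compact convex subset $K$ of a normed space. Almost surely continuous selections are to be expected from the theorems of Michael [9] and of Blackwell and Dubins [10], but those theorems give no rate.

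The main result is stated in section 3 and its proof is completed in section 4. Let $K$ have diameter 1, let $H$ and $h$ be its global and local metric entropies, and let $\varepsilon,t\le1$. Consider the worst-case probability that a perturbation of size $\delta$ moves the selected solution by about $t$. For the best rule, it is of order

$$\min\Big\{1,\ \delta\Big(\frac{h(t)}{t}+\frac{H(t)}{\varepsilon}\Big)\Big\}.$$

No convexity, continuity or growth is required of the functions. The closest result that we know is that of Epasto, Mahdian, Mirrokni and Zampetakis [11]. For $J$ fixed alternatives whose values are perturbed, they show that the best Lipschitz constant for the distribution of an ε-optimal choice is of order $\varepsilon^{-1}\log J$. This corresponds to the second term. The first term is peculiar to e-convergence, which allows the feasible points themselves to move. A related question for convex problems with inexact oracles is treated in [12].

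Section 5 shows that, for fixed ε, the best rate of convergence in probability on $K$ is found by balancing $t$ against $\delta h(t)$. It is $n\delta$ on an $n$-dimensional ball, and $\delta^{s/(s+k)}$ on a Hölder ball of order $s$ in $k$ variables. Section 6 gives an application to penalty methods.

The estimates concern what can be extracted from the approximating problems. Our rule calls for global minimizations, and no claim is made about its computational cost.

## 2. e-CONVERGENCE AND SELECTION RULES

In this section $K$ is either $R^n$ or a nonempty compact convex subset of a normed space. Let $\mathcal F$ be the class of l.sc. (lower semicontinuous) functions $f:K\to\,]-\infty,+\infty]$ with finite infimum. Constraints are expressed by the value $+\infty$. The indicator $\psi_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

We write $f_\nu\to_e f$ if, for every $x$, we have $\liminf f_\nu(x_\nu)\ge f(x)$ for all sequences $x_\nu\to x$, and $\limsup f_\nu(x_\nu)\le f(x)$ for at least one. This is the convergence of the epigraphs as sets. Since closed bounded subsets of $K\times R$ are compact, it implies that the distances from any given point to the epigraphs converge.

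With haus denoting the Hausdorff distance, and with the norm $\max\{\|x\|,|a|\}$ for pairs $(x,a)$, put

$$(2.1)\qquad \bar f=\min\{f-\inf f,\ 2\},\qquad d(f,g)=\operatorname{haus}(\operatorname{epi}\bar f,\operatorname{epi}\bar g).$$

Tolerances will always satisfy $0<\varepsilon\le1$, so the truncation does not affect the ε-optimal solutions. Two infima differ by at most the distance between the epigraphs, and truncation adjoins the same set to both epigraphs. Hence

$$(2.2)\qquad d(f,g)\le2\operatorname{haus}(\operatorname{epi}f,\operatorname{epi}g),\qquad d(\psi_C,\psi_{C'})\le\operatorname{haus}(C,C').$$

If $K$ is compact, $f_\nu\to_e f$ in $\mathcal F$ implies $m_\nu\to m$. Then $\bar f_\nu\to_e\bar f$, and $d(f_\nu,f)\to0$ by compactness of $K\times[0,2]$.

An *ε-rule* is a family of $K$-valued random variables $\{X(f),f\in\mathcal F\}$, defined on one probability space, such that for every outcome

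$$f(X(f))\le\inf f+\varepsilon .$$

Randomness cannot be dispensed with. Let $f$ equal $0$ at one point, $a$ at another and $+\infty$ elsewhere. As $a$ runs from $-2$ to $2$, any deterministic choice has a discontinuity.

Call a set *$t$-separated* if its distinct points are at distance at least $t$. Let $N(t)$ be the largest size of a $t$-separated subset of $K$. Let $M(t)$ be the largest size of one contained in a closed ball of radius $5t$ centered in $K$. The *global* and *local entropies* are

$$(2.3)\qquad H(t)=\log(1+N(t)),\qquad h(t)=\log(1+M(t)).$$

We have $h\le H$, and $h$ is finite. Both are nonincreasing. For $h$ this follows by contracting a separated set towards the center of its ball, which keeps it in the convex set $K$.

We begin with a single-valued form of (1.1).

*There are ε-rules $X_\varepsilon$, $0<\varepsilon\le1$, on a common probability space, such that whenever $f_\nu\to_e f$ in $\mathcal F$,*

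$$(2.4)\qquad m_\nu\to m\iff\text{for every }\varepsilon,\quad X_\varepsilon(f_\nu)\to X_\varepsilon(f)\ \text{ a.s.}$$

*The exceptional null set depends only on $f$ and ε. If $A\ne\emptyset$, there is also a random variable $X_0(f)$ such that the supports of the distributions satisfy*

$$(2.5)\qquad \operatorname{supp}X_0(f)=A\subset\operatorname{supp}X_\varepsilon(f),$$

*and such that*

$$(2.6)\qquad X_{\varepsilon_\nu}(f_\nu)\to X_0(f)\ \text{ a.s., whenever }\ \varepsilon_\nu\to0\ \text{ and }\ d(f_\nu,f)/\varepsilon_\nu\to0 .$$

Lower limits are closed, so when $m_\nu\to m$, (2.4) and (2.5) yield $A\subset\operatorname{Li}\varepsilon\text{-}A_\nu$. The other inclusion in (1.1) is immediate from the definition of e-convergence.

To construct the rules, fix $\lambda>0$ and set, for $k\ge0$,

$$r_k=\lambda2^{-k},\qquad b_k=2^{-k-2},\qquad a_k=1-2^{-k},$$

so that $a_{k+1}=a_k+2b_k$. Let $Y_k$ be a maximal $r_k$-separated subset of $K$. Each point of $K$ is at distance less than $r_k$ from $Y_k$. Given a l.sc. function $u:K\to[0,+\infty]$ with infimum $0$, define the *score* of $y\in Y_k$ by

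$$(2.7)\qquad e_k(y)=\min_{x\in K}\max\Big\{\frac{\|x-y\|}{r_k},\ \frac{u(x)-a_k}{b_k}\Big\}.$$

This is the distance from $(y,a_k)$ to $\operatorname{epi}u$ in a rescaled norm.

We perturb the scores by truncated exponential variables, a device borrowed from random partitions of metric spaces [13], [14]. Suppose first that $K$ is compact. Put $\beta_0=H(\lambda)$ and $\beta_k=h(r_k)$ for $k\ge1$. Let the $\xi_{k,y}$, $y\in Y_k$, be independent, with values in $[0,1]$ and density proportional to $\exp(-\beta_ks)$.

The *candidates* at stage $0$ are all the points of $Y_0$. At stage $k\ge1$ they are the points of $Y_k$ within $5r_k$ of the preceding winner $z_{k-1}$. The *winner* $z_k$ is the candidate that minimizes $e_k(y)-\xi_{k,y}$, ties being broken by a fixed order.

If $K=R^n$, only stage $0$ is changed. Enumerate $Y_0$ as $y_1,y_2,\dots$. Independently of each other and of the later stages, draw $y_0$ from a distribution that charges every point of $Y_0$, and $\sigma$ uniformly from $]1,2[$. Let $z_0$ be the first term of $y_0,y_1,\dots$ whose score is less than σ.

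We claim that at every stage some candidate has score at most $1$, and consequently

$$(2.8)\qquad e_k(z_k)\le2 .$$

At stage $0$, take a point of $Y_0$ within $r_0$ of some $x$ with $u(x)\le b_0$. If (2.8) holds at stage $k$, there is $x_k$ with $\|x_k-z_k\|\le2r_k$ and $u(x_k)\le a_{k+1}$. A point of $Y_{k+1}$ within $r_{k+1}$ of $x_k$ is within $5r_{k+1}$ of $z_k$ and has score at most $1$. This proves the claim.

Since $\|z_k-z_{k-1}\|\le5r_k$, the winners converge to a point $Z(u)\in K$. The $x_k$ have the same limit and $u$ is l.sc., so

$$(2.9)\qquad \|Z(u)-z_k\|\le5r_k,\qquad u(Z(u))\le1 .$$

Thus $f\mapsto Z(\bar f/\varepsilon)$ is an ε-rule for every λ. Taking $\lambda=1$, we define

$$X_\varepsilon(f)=Z(\bar f/\varepsilon),\qquad X_0(f)=Z(\psi_A).$$

For a given $u$, almost surely no tie occurs and, when $K=R^n$, no score at stage $0$ equals σ. Fix such an outcome, and let $u_\nu\to_e u$. Every score converges, and the first $k+1$ winners for $u$ are determined by finitely many strict inequalities. They are therefore also the winners for $u_\nu$ when ν is large. By (2.9), $\limsup\|Z(u_\nu)-Z(u)\|\le10r_k$ for all $k$, that is,

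$$(2.10)\qquad Z(u_\nu)\to Z(u).$$

If $f_\nu\to_e f$ and $m_\nu\to m$, then $\bar f_\nu/\varepsilon\to_e\bar f/\varepsilon$, and (2.10) gives one half of (2.4). Conversely, if $X_\varepsilon(f_\nu)$ converges to $x$ for some outcome, then $m\le f(x)\le\liminf m_\nu+\varepsilon$. Since e-convergence always implies $\limsup m_\nu\le m$, the other half follows.

For (2.6) it suffices to check that $\bar f_\nu/\varepsilon_\nu\to_e\psi_A$. If $x_\nu\to x\notin A$, then $\liminf\bar f_\nu(x_\nu)\ge\bar f(x)>0$, and the quotients tend to $+\infty$. If $x\in A$, there are $x_\nu$ for which both $\|x_\nu-x\|$ and $\bar f_\nu(x_\nu)$ are at most $d(f_\nu,f)$, and the quotients tend to $0$.

To verify (2.5), let $u(x)=0$ and choose $v_k\in Y_k$ with $\|v_k-x\|<r_k$. Then $e_k(v_k)<1$, and $v_k$ is a candidate if $z_{k-1}=v_{k-1}$. All scores are nonnegative, so $v_k$ then wins when its perturbation is close to $1$ and the others are close to $0$. At the modified stage $0$, it wins when $y_0=v_0$. Hence $\|Z(u)-x\|\le6r_k$ with positive probability, for every $k$. Finally, $X_0(f)\in A$ by (2.9).

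## 3. STABILITY AND ENTROPY

From now on **$K$ is a compact convex subset of a normed space**, scaled to have diameter $1$. For an ε-rule $X$, let

$$\operatorname{osc}(f,\delta)=\sup\{\|X(g)-X(f)\|\ :\ g\in\mathcal F,\ d(f,g)\le\delta\}.$$

Probabilities involving this supremum are outer probabilities. Our main result is the following.

*Let $0<\varepsilon\le1$ and $0<t\le1$, and for $\delta>0$ put*

$$Q=\delta\,\max\Big\{\frac{h(t)}t,\ \frac{H(t)}\varepsilon\Big\}.$$

*There is an ε-rule, depending on $t$, such that for all $f\in\mathcal F$ and $\delta>0$,*

$$(3.1)\qquad P\{\operatorname{osc}(f,\delta)>20t\}\le48\,Q .$$

*On the other hand, every ε-rule satisfies*

$$(3.2)\qquad \sup_{d(f,g)\le\delta}P\{\|X(f)-X(g)\|\ge t/8\}\ \ge\ \frac1{16}\min\Big\{1,\frac Q{510}\Big\}.$$

*Moreover, the rule $X_\varepsilon$ of section 2 satisfies, for all $f\in\mathcal F$, all $\delta>0$ and all $t>0$,*

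$$(3.3)\qquad P\{\operatorname{osc}(f,\delta)>20t\}\le\frac{48\,\delta\,h(t)}{\varepsilon t}.$$

In (3.1) and (3.3) the perturbation may be chosen after the outcome is known, whereas in (3.2) both problems are fixed beforehand. Knowledge of the outcome is thus worth no more than numerical factors.

We prove (3.1) and (3.3) here. Consider the construction of section 2 with arbitrary λ and $u=\bar f/\varepsilon$. The *lead* at stage $k$ is the difference between the two smallest perturbed scores, or $+\infty$ if there is only one candidate. For $\gamma>0$,

$$(3.4)\qquad P\{\text{the lead at stage }k\text{ is at most }\gamma\}\le2\beta_k\gamma .$$

To see this, condition on the earlier stages and drop the index $k$. By (2.3) there are at most $\exp\beta-1$ candidates. For a candidate $y$, let

$$T_y=e(y)-\min_{y'\ne y}\,(e(y')-\xi_{y'}),$$

the minimum being over the other candidates. This variable is independent of $\xi_y$, and the events $\{\xi_y>T_y\}$ are disjoint. On $[0,1]$ the density of $\xi_y$ at $s$ equals

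$$\beta P\{\xi_y>s\}+\frac{\beta}{\exp\beta-1}.$$

This expression is nonincreasing in $s$ and bounds the density on all of $R$. Therefore

$$P\{T_y\le\xi_y\le T_y+\gamma\}\le\beta\gamma\Big(P\{\xi_y>T_y\}+\frac1{\exp\beta-1}\Big),$$

and summing over $y$ gives (3.4).

If $d(f,g)\le\delta$, then by (2.7) the scores for $\bar f/\varepsilon$ and $\bar g/\varepsilon$ at stage $j$ differ by at most

$$\eta_j=\max\Big\{\frac\delta{r_j},\frac\delta{\varepsilon b_j}\Big\}=\frac\delta{r_j}\max\Big\{1,\frac{4\lambda}\varepsilon\Big\}.$$

Suppose that the lead for $f$ exceeds $2\eta_j$ at each stage $j\le k$. By induction, all such $g$ have the same winners $z_0,\dots,z_k$ as $f$, and $\operatorname{osc}(f,\delta)\le10r_k$ by (2.9).

For $t\le\lambda$, choose $k$ with $t\le r_k<2t$. Then $h(r_j)\le h(t)$ for $j\le k$, and $\sum_{j\le k}1/r_j\le2/t$. Summing (3.4) over the stages, we obtain

$$(3.5)\qquad P\{\operatorname{osc}(f,\delta)>20t\}\le4\delta\max\Big\{1,\frac{4\lambda}\varepsilon\Big\}\Big(\frac{H(\lambda)}\lambda+\frac{2h(t)}t\Big).$$

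Take $\lambda=tH(t)/h(t)\ge t$. Then $H(\lambda)/\lambda\le h(t)/t$, and the right-hand side is at most $12\delta\max\{h(t)/t,\,4H(t)/\varepsilon\}$. This gives (3.1).

Now take $\lambda=1$. Since $K$ has diameter $1$, we have $H(1)=h(1)\le h(t)/t$ for $t\le1$, and (3.5) gives (3.3). For $t>1$ the event in (3.3) is empty.

## 4. LOWER ESTIMATES

We use a bound for choices among finitely many alternatives. It is a variant of the lower bound in [11], and we include a proof because our hypotheses differ.

*Let $J\ge2$ and $\eta>0$. To each $s\in[0,1]^J$ associate a probability $\mu_s$ on $\{1,\dots,J\}$, and suppose that*

*(i) $|\mu_s(I)-\mu_{s'}(I)|\le\pi$ for every set of indices $I$, whenever $\|s-s'\|_\infty\le\eta$;*

*(ii) $\mu_s\{j:s_j=0\}\le1/4$ whenever $\max_js_j=1$.*

*Then*

$$(4.1)\qquad \pi\ge\frac1{16}\min\Big\{1,\frac{\eta\log J}3\Big\}.$$

If $J<4$, pass from the first unit vector to the second in $\lceil1/\eta\rceil$ steps. The mass of $\{1\}$ drops by at least $1/2$, so $\pi\ge\frac14\min\{1,\eta\}$, which suffices.

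Let $J\ge4$ and $\ell=\lfloor\log_4J\rfloor\ge(\log J)/3$. Averaging over permutations of the indices preserves (i) and (ii), so we may assume that indices with equal coordinates have equal mass. Split the indices into groups $I_0,\dots,I_\ell$ with $|I_k|=3^{\ell-k}$ for $k\ge1$ and $|I_0|\ge3^\ell$. This is possible because $\sum_{k=0}^\ell3^k\le4^\ell$. Let $s$ equal $k/\ell$ on $I_k$. By (ii), $\mu_s(I_0)\le1/4$.

Lower the coordinates of all odd-numbered groups by $1/\ell$. Each then shares its value with the preceding group, which is at least three times as large. At the new vector the odd groups therefore have total mass at most $1/4$. By (i), their mass at $s$ is at most $1/4+\pi\lceil1/(\ell\eta)\rceil$. The same argument applies to the even groups other than $I_0$. Hence

$$1\le\tfrac34+2\pi\lceil1/(\ell\eta)\rceil ,$$

and (4.1) follows.

Now fix an ε-rule, and let π be the supremum in (3.2). We test the rule on three families of problems.

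**Moving the values.** Let $v_1,\dots,v_J$ be $t$-separated, with $J=N(t)\ge2$. Put $f_s(v_j)=-2\varepsilon s_j$, and $f_s=+\infty$ elsewhere. Let $\mu_s$ be the distribution of the index selected for $f_s$. Then (ii) holds by ε-optimality, and (i) holds with $\eta=\delta/(4\varepsilon)$ by (2.2). Since $\log J\ge H(t)/2$,

$$(4.2)\qquad \pi\ge\frac1{16}\min\Big\{1,\frac{\delta H(t)}{24\,\varepsilon}\Big\}.$$

**Moving the feasible points.** *If $h(t)\ge40$, then every family of random points $Y(C)\in C$, indexed by the nonempty compact sets $C\subset K$, satisfies*

$$(4.3)\qquad \sup_{\operatorname{haus}(C,C')\le\delta}P\{\|Y(C)-Y(C')\|\ge t/8\}\ge\frac1{16}\min\Big\{1,\frac{\delta h(t)}{510\,t}\Big\}.$$

By (2.2), applied with $Y(C)=X(\psi_C)$, the same bound then holds for π. Here every feasible point is optimal, so (ii) cannot come from optimality. We shall obtain it from symmetry, by letting one point split into many that cannot be told apart from the points that have not split.

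Let $W\subset K$ be a $t$-separated set of $M=M(t)>10^{16}$ points in a ball of radius $5t$. Put $J=\lfloor M^{1/8}/5\rfloor$. Then $J\ge M^{1/16}$, and so $\log J\ge h(t)/17$. We first find a set $V\subset W$ of $L=J(4J+1)$ points such that

(4.4)  each point of $V$ is at distance at least $t/4$ from the affine hull of any three others.

Given an affine subspace of dimension at most $2$, at most $43^2$ points of $W$ lie at distance less than $t/4$ from it. Indeed, move each such point into the subspace by less than $t/4$. Within the subspace, the balls of radius $t/4$ about the new points are disjoint and lie in a ball of radius $43t/4$, and we compare volumes.

Now draw $L$ points independently and uniformly from $W$. Since $L^4\le625J^8\le M/625$, the probability that one of them is at distance less than $t/4$ from the affine hull of three others is at most

$$\frac{L^4}6\cdot\frac{43^2}M\le\frac{1849}{3750}<1 .$$

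A successful draw consists of distinct points and gives $V$.

It follows that two segments whose four endpoints are distinct points of $V$ are at distance at least $t/8$. For let $x=(1-a)v+aw$ lie on the first, where we may assume $a\ge1/2$, and let $x'$ lie on the second. Then $x-x'=a(w-q)$, where $q=(x'-(1-a)v)/a$ belongs to the affine hull of the three endpoints other than $w$.

Label the points of $V$ as $v_j$ and $w_{ji}$, with $1\le j\le J$ and $1\le i\le4J$. The labeling is uniformly random and independent of $Y$. For $s\in[0,1]^J$, put

$$C_j(s)=\{(1-s_j)v_j+s_jw_{ji}\ :\ 1\le i\le4J\},\qquad C(s)=\bigcup_jC_j(s).$$

These sets lie in $K$ by convexity. Let $\mu_s(j)$ be the probability, over both the labeling and $Y$, that $Y(C(s))\in C_j(s)$.

For each labeling, $\operatorname{haus}(C(s),C(s'))\le10t\|s-s'\|_\infty$, while $C_j(s)$ and $C_{j'}(s')$ are at least $t/8$ apart if $j\ne j'$. Thus (i) holds with $\eta=\delta/(10t)$, and with the supremum in (4.3) in place of π.

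To check (ii), suppose that $s_k=1$. Let $T$ consist of the $4J$ labels $w_{ki}$ and of the labels $v_j$ with $s_j=0$. The points bearing these labels belong to $C(s)$, and permuting these labels leaves the set $C(s)$ unchanged. Hence each label in $T$ has the same probability of being borne by $Y(C(s))$. These events are disjoint, so their common probability is at most $1/(4J)$. Since $C_j(s)=\{v_j\}$ when $s_j=0$, we get (ii). Now (4.1) yields (4.3).

**Sliding a lattice.** It remains to treat $h(t)<40$. Identify a segment of length $1$ in $K$ with $[-\frac12,\frac12]$, and put $r=t/4$. For $\theta\in R$, define

$$f_\theta(x)=\begin{cases}6|x|&\text{if }x\in(\theta+r\mathbb Z)\cap[-\frac12,\frac12],\\ 3&\text{elsewhere in }K.\end{cases}$$

The infimum is at most $3/4$, so all ε-optimal solutions are lattice points. The epigraphs of $f_\theta$ and $f_{\theta'}$ are within $6|\theta-\theta'|$ of each other. Indeed, a lattice point can be translated by $\theta'-\theta$ unless it would leave the segment, in which case its value is already at least $3-6|\theta-\theta'|$. So $d(f_\theta,f_{\theta'})\le12|\theta-\theta'|$.

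Let $q=\max\{2,\lceil3t/\delta\rceil\}$ and $\theta_i=ir/q$ for $0\le i\le q$. Consecutive functions $f_{\theta_i}$ are within δ of each other, and the last equals the first. The $q$ increments of $X(f_{\theta_i})$ belong to $r/q+r\mathbb Z$ and sum to zero. For every outcome, one of them is therefore at most $r/q-r\le-t/8$. Hence

$$(4.5)\qquad \pi\ge\frac1q\ge\min\Big\{\frac12,\frac\delta{6t}\Big\}.$$

When $h(t)<40$, this exceeds the right-hand side of (4.3). Together, (4.2), (4.3) and (4.5) prove (3.2).

## 5. RATES OF CONVERGENCE

Define

$$(5.1)\qquad \tau(\delta)=\inf\{t>0\ :\ \delta h(t)\le t\}.$$

This quantity is positive and tends to $0$ with δ. Balance equations involving local entropy are familiar in statistical estimation [15]; for convex sets see [16], where the monotonicity of local entropy is also used.

For fixed ε, the function τ is the best rate of convergence in probability. This remains so even if the constants are allowed to depend on the limit problem.

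*The rule $X_\varepsilon$ satisfies, for all $f\in\mathcal F$, $\delta>0$ and $c>1$,*

$$(5.2)\qquad P\{\operatorname{osc}(f,\delta)>20c\,\tau(\delta)\}\le\frac{48}{\varepsilon c}.$$

*Conversely, let ω be a positive function with $\liminf_{\delta\downarrow0}\omega(\delta)/\tau(\delta)=0$. For every ε-rule $X$ there are indicator functions $f_\nu\to_e f$ in $\mathcal F$ and positive numbers $\delta_\nu\to0$ such that, for all ν,*

$$(5.3)\qquad d(f_\nu,f)\le\delta_\nu,\qquad P\{\|X(f_\nu)-X(f)\|>\omega(\delta_\nu)\}>1/40 .$$

Write $\tau=\tau(\delta)$. For $\tau<t\le c\tau$, monotonicity gives $\delta h(c\tau)\le\delta h(t)\le t$. So $\delta h(c\tau)\le\tau$, and (5.2) follows from (3.3).

For the converse, we first note that when δ is small, every family of random points $Y(C)\in C$ satisfies

$$(5.4)\qquad \sup_{\operatorname{haus}(C,C')\le510\delta}P\{\|Y(C)-Y(C')\|\ge\tau(\delta)/16\}\ge1/16 .$$

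Indeed, $t=\tau(\delta)/2$ satisfies $t\le1$ and $t<\delta h(t)$. If $h(t)\ge40$, use (4.3) with $510\delta$ in place of δ. Otherwise $t<40\delta$, and two singletons at distance $t$ will do.

Suppose now that no sequence as in (5.3) exists, and write $X(C)$ for $X(\psi_C)$. Let $\mathcal E_j$ be the collection of nonempty compact sets $C\subset K$ such that

$$P\{\|X(C')-X(C)\|>\omega(\delta)\}\le1/40\quad\text{whenever }\operatorname{haus}(C,C')\le\delta,\ \ 0<\delta\le1/j .$$

The $\mathcal E_j$ cover the complete metric space of nonempty compact subsets of $K$. By Baire's theorem, some $\mathcal E_j$ is dense in an open ball. As finite sets are dense, we may take this ball to have a finite set $F$ as its center. Let ρ be its radius.

Choose $0<w<\min\{\rho,1/1020\}$ so small that $(1-w)\|x-x'\|\ge2w$ for distinct $x,x'\in F$. Put

$$\Phi(C)=(1-w)F+wC\subset K .$$

Then $\operatorname{haus}(\Phi(C),F)\le w$ and $\operatorname{haus}(\Phi(C),\Phi(C'))\le w\operatorname{haus}(C,C')$. Since $K$ has diameter $1$, there is a unique representation $X(\Phi(C))=(1-w)x+wY(C)$ with $x\in F$ and $Y(C)\in C$. Whether or not $C$ and $C'$ lead to the same $x$, we have

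$$w\|Y(C)-Y(C')\|\le\|X(\Phi(C))-X(\Phi(C'))\| .$$

Let $\delta\le1/j$ and $\operatorname{haus}(C,C')\le510\delta$. Some member of $\mathcal E_j$ is within $\delta/2$ of $\Phi(C)$, and hence within δ of $\Phi(C')$. Comparing both sets with it, we obtain

$$P\{\|Y(C)-Y(C')\|>2\omega(\delta)/w\}\le1/20 .$$

In view of (5.4), this forces $2\omega(\delta)/w\ge\tau(\delta)/16$ for all small δ, contrary to the assumption on ω.

Two examples illustrate these results. We write $\asymp$ for equality up to constant factors.

First let $K$ be a ball of diameter $1$ in any $n$-dimensional normed space. For $t\le1/10$, comparison of volumes gives $5^n\le M(t)\le11^n$ and $(2t)^{-n}\le N(t)\le(1+1/t)^n$. Thus, for such $t$ and for small $n\delta$,

$$(5.5)\qquad Q\asymp n\delta\Big(\frac1t+\frac{\log(1/t)}\varepsilon\Big),\qquad\tau(\delta)\asymp n\delta ,$$

with constants that depend neither on $n$ nor on the norm.

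Next suppose that $H(t)\asymp t^{-\alpha}$ as $t\downarrow0$, with $\alpha>0$. Covering $K$ by the balls of radius $5t$ about a maximal $5t$-separated set gives $N(t)\le N(5t)M(t)$. By iteration and monotonicity, $H(t)\le H(5^jt)+jh(t)$. For a suitable fixed $j$ and all small $t$, we have $H(5^jt)\le H(t)/2$. Hence $h(t)\asymp t^{-\alpha}$, and as $\delta\downarrow0$,

$$(5.6)\qquad \tau(\delta)\asymp\delta^{1/(1+\alpha)} .$$

By [17], a ball of the Hölder class of order $s>0$ on $[0,1]^k$, equipped with the supremum norm, has $H(t)\asymp t^{-k/s}$. For the class of all l.sc. problems on such a ball, the best rate is therefore $\delta^{s/(s+k)}$.

## 6. PENALTY METHODS

Consider the problem

$$(6.1)\qquad\text{Minimize }g_0(x)\ \text{ subject to }x\in S,$$

where $S\subset K$ is nonempty and closed, and $g_0$ is Lipschitz on $K$ with constant $L$. Neither need be convex. Let $p$ be a l.sc. penalty that vanishes on $S$ and satisfies $p(x)\ge\operatorname{dist}(x,S)^2$. With $0<\theta_\nu\to+\infty$, put

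$$f=g_0+\psi_S,\qquad f_\nu=g_0+\theta_\nu p .$$

Then

$$(6.2)\qquad d(f_\nu,f)\le\max\Big\{\frac{L^2}{4\theta_\nu},\ \frac L{\theta_\nu}+\sqrt{\frac2{\theta_\nu}}\Big\}.$$

To see this, put $\kappa=L^2/(4\theta_\nu)$. Given $x\in K$, let $x'$ be a nearest point of $S$, at distance $r$. We have

$$g_0(x')\le f_\nu(x)+Lr-\theta_\nu r^2\le f_\nu(x)+\kappa .$$

Hence $m-\kappa\le m_\nu\le m$, and $\bar f_\nu\le\bar f+\kappa$ on $K$. In the other direction, only points with $\bar f_\nu(x)<2$ need attention. For these,

$$0\le g_0(x')-m\le\bar f_\nu(x)+Lr-\theta_\nu r^2 .$$

This gives both $\bar f(x')\le\bar f_\nu(x)+\kappa$ and $r\le L/\theta_\nu+\sqrt{2/\theta_\nu}$, which proves (6.2).

By (5.1), $\tau(c\delta)\le c\,\tau(\delta)$ for $c\ge1$. So for fixed ε, (5.2) shows that

$$\|X_\varepsilon(f_\nu)-X_\varepsilon(f)\|\big/\tau(\theta_\nu^{-1/2})$$

is bounded in probability. If instead $\varepsilon_\nu\to0$ and $\varepsilon_\nu\sqrt{\theta_\nu}\to+\infty$, then by (2.6) the entire sequence $X_{\varepsilon_\nu}(f_\nu)$ converges almost surely to an optimal solution of (6.1). The corresponding conclusion in [1, section 5] concerns cluster points.
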